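# Rate-Constrained Distributed Estimation Without Feedback: The Asymptotically Exact Minimax MSE in Independent Noise at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract—** A scalar is to be estimated from observations in $[-W,W]$ whose noises are independent, zero mean, and unknown apart from variance bounds $\sigma_1^2\le\dots\le\sigma_N^2$. The sensors share $B$ bits and receive no feedback. Li and AlRegib found a bit allocation whose mean square error (MSE) is within a factor 2.2872 of a lower bound for quasi-BLUE systems. We optimize over all quantizers and fusion rules. For $B\ge4\log_2(W/\sigma_1)$, the minimax MSE is within an absolute constant factor of $(\sum_{k\le K^*}\sigma_k^{-2})^{-1}$, with $K^*$ explicit. The factor tends to one, uniformly over variance profiles, as $K^*$ and the mean signal-to-noise ratio (SNR) of these sensors both grow. For a homogeneous network with at least $B$ sensors and shared randomness, the minimax MSE as $W/\sigma\to\infty$ is
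$$(1+o(1))\,\frac{\sigma^2}{2B}\log_2\min\{B,\,W^2/\sigma^2\}$$
whenever $B\ge(1+\alpha)\log_2(W/\sigma)$ for a fixed $\alpha>0$. This fails for $\alpha=0$. The gain over the quasi-BLUE design can be arbitrarily large.

## I. INTRODUCTION

The nodes of a wireless sensor network share one channel, so the number of bits reaching the fusion center is limited. A designer can spend these bits on a few precise messages or on many coarse ones. We ask for the smallest estimation error that a given total allows.

Message lengths matched to the local SNR were proposed in [2], and probabilistic quantization with quasi-BLUE (best linear unbiased estimator) fusion was developed in [3]. Li and AlRegib [1] optimized this architecture under a total budget, to within a factor 2.2872. Their lower bound does not cover other architectures. A lower bound for universal one-bit schemes, in terms of the signal range, appears in [4]. For identical Gaussian sensors, Cai and Wei [5] determined the order of the minimax MSE for every budget.

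The closest results for unknown noise concern one bit per sensor, identically distributed and possibly unbounded samples, and a fixed confidence level. Lau and Scarlett [6] showed that the optimal squared error under a variance bound has order $\sigma^2(\log B)/B$, once a multiple of $\log(W/\sigma)$ bits has been spent on locating the parameter. Miao [7], Hu and Zhong [8], and Lau and Scarlett [9] attained this order without feedback. These results do not determine the leading constant, or treat unequal sensors or a free allocation of bits.

We replace the factor 2.2872 by a factor that tends to one for many sensors at high SNR, and we compare with every scheme without feedback. If $K$ sensors of mean SNR $\gamma$ are to be fully used, each costs about $\frac12\log_2\min\{K,\gamma\}$ bits. Above the budget thresholds in the abstract, locating the parameter costs nothing further to first order, because the same bits serve both purposes. Our algorithms need independent noises, whereas [1] needs only uncorrelated ones.

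Section II formulates the problem. Sections III and IV treat homogeneous and heterogeneous networks. Section V compares the results with [1], and Section VI concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

The observations $x_1,\dots,x_N\in[-W,W]$ are independent, with
$$\mathbb Ex_k=\theta,\qquad \operatorname{Var}x_k\le\sigma_k^2,\qquad 0<\sigma_1\le\dots\le\sigma_N\le W .$$
Only $W$ and the $\sigma_k$ are known. Sensor $k$ sends a message $Q_k(x_k)$ of $b_k\ge0$ bits, where $\sum_k b_k\le B$ and $B$ is a positive integer. The lengths, quantizers and fusion rule are arbitrary. They may depend on a common random seed $\omega$, independent of the observations. The minimax MSE is
$$D^*(B)=\inf_{\text{schemes}}\ \sup_{\text{admissible laws}}\mathbb E(\hat\theta-\theta)^2 .$$
Put $S_K=\sum_{k\le K}\sigma_k^{-2}$ and $H=\log_2(W/\sigma_1)$.

*Probabilistic rounding* to a grid of step $\Delta$ moves a number to one of its two neighboring grid points without bias. It adds variance at most $\Delta^2/4$. The algorithm of [1] rounds to a grid spanning $[-W,W]$, chooses $b_k$ to minimize the equivalent 1-bit MSE function
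$$g(\sigma_k^2,b)=b\left(\sigma_k^2+W^2/(2^b-1)^2\right),$$
and activates the first $K^{opt}$ sensors that fit in the budget. Its MSE is at most $2.2872/S_{K^{opt}}$, and $1/S_{K^{opt}}$ is the quasi-BLUE lower bound of [1].

Our replacement for $K^{opt}$ is defined by
$$\gamma_K=\frac{W^2S_K}{K},\qquad \ell_K=\tfrac12\log_2\left(1+\min\{K,\gamma_K\}\right),\qquad K^*=\max\{K\le N:K\ell_K\le B\}.\tag{1}$$
From now on write $K=K^*$, $S=S_K$ and $\ell=\ell_K$. The sequence $\gamma_j$ is nonincreasing and at least 1. Hence $\ell\ge\frac12$, and
$$K\le2B,\qquad\text{and}\qquad B<(K+1)(\ell+\tfrac12)\ \text{ if }K<N.\tag{2}$$

We use three standard facts. First, if $a_1\ge\dots\ge a_N\ge0$, $\eta_k\in[0,1]$ and $\sum\eta_k\le\rho K$ with $\rho\ge1$, then
$$\sum_k\eta_ka_k\le\sum_{k\le K}(a_k-a_K)+\rho Ka_K\le\rho\sum_{k\le K}a_k.\tag{3}$$
Second, for each seed the estimate takes at most $2^B$ values. A uniform $\theta$ and zero noise therefore give
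$$D^*(B)\ge W^24^{-B}/3.\tag{4}$$
Third, let $t$ have the density $\pi_a(t)=a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. Suppose finite-valued data have probabilities that are $C^1$ in $t$, with Fisher information $I(t)$. The van Trees inequality [10] states that every estimator satisfies
$$\mathbb E(\hat t-t)^2\ge\left(\pi^2/a^2+\mathbb EI(t)\right)^{-1}.\tag{5}$$

Finally, $\phi_a$ denotes the triangular wave of period $4a$ with $\phi_a(u)=u$ on $[-a,a]$ and $\phi_a(2a-u)=\phi_a(u)$. It is 1-Lipschitz.

## III. DISTRIBUTED ESTIMATION IN HOMOGENEOUS SENSOR NETWORKS

Let $\sigma_k=\sigma$ for all $k$, and let $N\ge B$. We describe the algorithm in units where $\sigma=1$. Choosing a center after the messages arrive is the architecture of [7]–[9], and integrating over a random grid width is due to Miao [7]. Here the decoder is designed to reach the optimal constant, and its input bits also locate $\theta$.

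Fix a large integer $b$ and put
$$M=2^b,\quad n=\lfloor(B-B^{2/3})/b\rfloor,\quad r=\lceil B^{1/4}\rceil,\quad L=\ln(1+M\sqrt B).$$
Let $f$ be the $M$-periodic function on $\mathbb Z$ with $f(j)=j$ for $2\le|j|<M/2$ and $f(0)=f(\pm1)=f(M/2)=0$. Let $f_1,f_2$ be the piecewise linear interpolants of $f,f^2$, and put $A=\int_1^\infty f_1(s)s^{-2}ds$.

For $k\le n$, draw independently $U_k$ uniform on $[0,1]$ and $\Delta_k$ with density $1/(L(\Delta+1/M))$ on $(0,\sqrt B]$. Let $\mathcal G$ be the event that, for every integer $t\in[B-1,2W]$, fewer than $(1-2/b)n$ indices satisfy $\operatorname{dist}(t/\Delta_k,M\mathbb Z)<1$. The algorithm uses these variables conditioned on $\mathcal G$.

1) Sensor $k\le n$ sends $Q_k(x_k)$, where $Q_k(x)=\lfloor x/\Delta_k+U_k\rfloor\bmod M$.

2) Each of $r^2$ further sensors rounds its observation probabilistically to an integer $z_k$ and sends $z_k\bmod2^{\lceil4\log_2B\rceil}$.

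3) The fusion center finds an integer $c_0\in[-W,W]$ maximizing the number of $k\le n$ with $Q_k(c_0)=Q_k(x_k)$.

4) It replaces each residue from step 2 by its representative nearest $c_0$. It splits these into $r$ fixed blocks of size $r$ and computes a median $c$ of the block means.

5) It outputs the projection onto $[c_0-B,c_0+B]\cap[-W,W]$ of
$$\tilde\theta(c)=c+\frac1n\sum_{k\le n}y_k(c),\qquad y_k(c)=\frac LA\Big(\Delta_k+\frac1M\Big)f\big(Q_k(x_k)-Q_k(c)\big).$$

For large $B$ this uses at most $B$ bits, and hence at most $B$ sensors.

**Theorem 1.** *Fix $\alpha>0$. In a homogeneous network with $N\ge B\ge(1+\alpha)\log_2(W/\sigma)$,*
$$D^*(B)=(1+o(1))\,\frac{\sigma^2}{2B}\log_2\min\{B,\,W^2/\sigma^2\}$$
*as $W/\sigma\to\infty$, uniformly in $B$ and $N$. The statement is false for $\alpha=0$.*

*Proof:* The last claim follows from (4), which gives $D^*(\lceil H\rceil)\ge\sigma^2/12$.

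By (1) and (2), $\lfloor B/\log_2(1+B)\rfloor\le K\le2B$. Thus $\ell\sim\frac12\log_2\min\{B,4^H\}\to\infty$. It follows that $K<N$, and then $K\sim B/\ell$ by (2). Theorems 2 and 3, proved independently in Section IV, now give the lower bound, and the upper bound for $B\ge4H$.

It remains to treat $(1+\alpha)H\le B<4H$. We show that for each large fixed $b$ the algorithm has MSE at most
$$(1+O(1/b)+o(1))\,\frac{\log_2B}{2B}.\tag{6}$$
Since $b$ is arbitrary, this suffices. Probabilities below are computed *without* conditioning on $\mathcal G$, so the MSE is $\mathbb E[(\hat\theta-\theta)^2;\mathcal G]/\Pr(\mathcal G)$. We need the moments of one message.

**Lemma 1.** *We have $A=\ln M+O(1)$. For large $b$ and fixed $x_k,c$, with $u=x_k-c$,*
$$|\mathbb Ey_k(c)-u|\le\frac{2u^2}{\sqrt B},\qquad \mathbb Ey_k(c)^2\le\frac L{A^2}\big((\ln M+1)u^2+2|u|\big).$$

*Proof:* Both interpolants vanish on $[-1,1]$, and $f_1(s)=s$ on $[2,M/2-1]$. For $s\ge1$ we have $|f_1(s)|\le\min\{s,M\}$ and $f_2(s)\le\min\{s^2+\frac14,M^2\}$. This gives the estimate of $A$, and
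$$\int_1^\infty\frac{|f_1|}{s^2}ds\le\ln M+1\le2A,\qquad\int_1^\infty\frac{f_2}{s^3}ds\le\ln M+1,\qquad\int_1^\infty\frac{f_2}{s^2}ds\le2M.$$
Given $\Delta_k$, the difference $\lfloor x_k/\Delta_k+U_k\rfloor-\lfloor c/\Delta_k+U_k\rfloor$ is a probabilistic rounding of $u/\Delta_k$ to $\mathbb Z$. Therefore
$$\mathbb Ey_k(c)=\frac1A\int_0^{\sqrt B}f_1(u/\Delta)\,d\Delta=\frac uA\int_{|u|/\sqrt B}^\infty\frac{f_1(s)}{s^2}ds.$$
This equals $u$ if $|u|\le\sqrt B$, and it is always within $2|u|$ of $u$. Likewise,
$$\mathbb Ey_k(c)^2=\frac L{A^2}\int_0^{\sqrt B}(\Delta+1/M)f_2(u/\Delta)\,d\Delta,$$
and the substitution $s=|u|/\Delta$ gives the second bound. ∎

*Step 1: $\Pr(\mathcal G)\to1$.* For $t\ge B-1$, the variable $s=t/\Delta_k$ has density $1/(L(s+s^2/(tM)))$ on $[t/\sqrt B,\infty)$. This density is decreasing and at most $1/L$. Except for the first one meeting the support, each interval $(jM-1,jM+1)$ has at most $2/M$ times the mass of the period ending at $jM+1$. Hence
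$$\Pr(\operatorname{dist}(s,M\mathbb Z)<1)\le2/M+2/L\le4/M .$$
A union bound over $t$ and over sets of indices gives
$$\Pr(\mathcal G^c)\le2W\,2^n(4/M)^{(1-2/b)n}\le2^{H+1-(b-5)n}.$$
This tends to zero once $(1-5/b)(1+\alpha)>1$.

*Step 2: locating $\theta$.* Fix an integer $u_0\in[-W,W]$ with $|u_0-\theta|\le1$. Since $\mathbb E|x_k-u_0|\le2$,
$$\Pr\big(Q_k(x_k)\ne Q_k(u_0)\big)\le\mathbb E\min\{1,2/\Delta_k\}\le q:=\frac{\ln(1+2M)+1}L\to0 .$$
Let $\mathcal E_1$ be the event that at most $n/b$ such disagreements occur. By independence, $\Pr(\mathcal E_1^c)\le2^nq^{n/b}\le2^{-3B}$ for large $B$.

On $\mathcal E_1$, the choice of $c_0$ gives $Q_k(c_0)=Q_k(u_0)$ for at least $(1-2/b)n$ indices. Each of them has $\operatorname{dist}((c_0-u_0)/\Delta_k,M\mathbb Z)<1$. Thus $|c_0-\theta|\le B$ on $\mathcal G\cap\mathcal E_1$.

*Step 3: the final estimate.* Let $c'$ be the median of block means formed from the true integers $z_k$. It is independent of the first $n$ sensors and their seeds. Put $\zeta=\sqrt{8/r}$, and let $\mathcal E_2$ be the event that $|c'-\theta|\le\zeta$ and all $|z_k-\theta|\le B^3$. Since $\operatorname{Var}z_k\le2$, the Chebyshev and Hoeffding inequalities give
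$$\Pr(\mathcal E_2^c)\le e^{-r/8}+2r^2B^{-6}=O(B^{-5}).$$
On $\mathcal G\cap\mathcal E_1\cap\mathcal E_2$ all representatives in step 4 are correct, so $c=c'$, and the projection cannot increase the error. Hence
$$\mathbb E[(\hat\theta-\theta)^2;\mathcal G]\le4W^2\Pr(\mathcal E_1^c)+4B^2\Pr(\mathcal E_2^c)+\sup_{|v-\theta|\le\zeta}\mathbb E(\tilde\theta(v)-\theta)^2 .$$
The first two terms are $o(1/B)$. In the third, $\mathbb E(x_k-v)^2\le1+\zeta^2$. By Lemma 1 the squared bias is $O(1/B)$, and the variance is at most $(1+O(1/b)+o(1))L/(n\ln M)$. Since $L\sim\frac12\ln B$ and $n\ln M\sim B\ln2$, we obtain (6). ∎

## IV. DISTRIBUTED ESTIMATION IN HETEROGENEOUS SENSOR NETWORKS

Now let $N$ and the variance bounds be arbitrary. Define
$$\tau=\sqrt{K/S},\qquad\Lambda=\min\{\sqrt K,W/\tau\},\qquad\delta=1/\ell,\qquad\kappa=4(\log_2\ell)/\ell .$$
Then $\sigma_1\le\tau\le\sigma_K$ and $2^{\ell-1/2}\le\Lambda\le2^\ell$. Let $\ell_0$ be a sufficiently large absolute constant. All implied constants in this section are absolute.

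For $\ell\ge\ell_0$ we combine modulo quantizers [11] with the idea of unequal moduli from robust Chinese remaindering [12].

1) Activate the sensors with $k\le(1-\kappa)K$ and $\sigma_k\le\tau/\delta$. They form a nonempty set $\{1,\dots,n\}$.

2) Define $P$ by requiring that $\beta_k=\log_2(4P/(\delta\sigma_k))$, $k\le n$, sum to $B$. Set $b_k=\lceil\beta_k\rceil-1$. Choose periods $P_k\in[P,2P]$ as in Lemma 2 below, and put $\Delta_k=P_k2^{-b_k}\le\delta\sigma_k$.

3) Sensor $k$ rounds $x_k$ probabilistically to $z_k\in\Delta_k\mathbb Z$ and sends $z_k\bmod P_k$ in $b_k$ bits.

4) With $\|u\|_k=\operatorname{dist}(u,P_k\mathbb Z)$, the fusion center finds $c\in[-W,W]$ minimizing
$$F(c)=\prod_{k\le n}\left(1+\|z_k-c\|_k/\sigma_k\right).$$

5) With $w_k=\sigma_k^{-2}/S_n$ and $\psi_k=\phi_{P_k/4}$, it outputs
$$\hat\theta=c+\sum_{k\le n}w_k\psi_k(z_k-c).$$

Steps 4 and 5 depend only on the transmitted residues. For $\ell<\ell_0$ a simpler rule, given in the proof, suffices.

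**Theorem 2.** *There is an absolute constant $C$ such that, for every network and every $B\ge4\log_2(W/\sigma_1)$, a scheme using only private randomness has worst-case MSE at most*
$$\left(1+C\,\frac{\log_2(2+\ell)}{\ell}\right)\Big(\sum_{k=1}^{K^*}\sigma_k^{-2}\Big)^{-1}.$$

*Proof:* Suppose first that $\ell<\ell_0$. Assign sensor $k\le K$ the length $b_k=\max\{1,\lceil\log_2(W/\sigma_k)\rceil\}\le B$. Probabilistic rounding to $2^{b_k}$ equally spaced points spanning $[-W,W]$ gives an unbiased message of variance at most $5\sigma_k^2$. Since $b_k\le W^2/\sigma_k^2$, the lengths sum to at most $K\gamma_K\le2B\gamma_K$.

Pack these sensors greedily, in order, into groups of at most $B$ bits. Two consecutive groups hold more than $B$ bits, so there are at most $\min\{K,4\gamma_K+1\}\le5\Lambda^2$ groups. Use the group with the largest sum of $\sigma_k^{-2}$, with weights proportional to $\sigma_k^{-2}$. Its MSE is at most $25\Lambda^2/S\le25\cdot4^{\ell_0}/S$, as required.

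Now let $\ell\ge\ell_0$. We have $S_j\ge(j/K)S$ for $j\le K$, and the sensors $k\le K$ with $\sigma_k>\tau/\delta$ contribute at most $\delta^2S$. As $K\ge\Lambda^2$,
$$S_n\ge(1-\kappa-1/K-\delta^2)S\ge(1-2\kappa)S.\tag{7}$$
Put $\beta=B/n$, so that $\beta\ge\ell K/n\ge\ell+4\log_2\ell$. By the arithmetic-geometric mean inequality, the geometric mean of $\sigma_1,\dots,\sigma_n$ is at least $\sqrt{n/S}\ge\tau\sqrt{\ell/\beta}$. Since $2^\beta/\sqrt\beta$ increases for $\beta\ge1$,
$$P\ge\frac\delta4\,\tau\sqrt{\ell/\beta}\;2^\beta\ge\frac{\tau2^\ell\ell^3}8\ge\ell\tau\Lambda.\tag{8}$$
In particular $P\ge\sigma_n$. The lengths $b_k$ are therefore positive, and they sum to at most $B$. The next lemma supplies the periods.

**Lemma 2.** *Let $t_0=\delta P/8$ and $G(t)=\prod_{k\le n}(1+\|t\|_k/\sigma_k)$. The periods can be chosen so that*
$$G(t)\ge\Gamma:=\tfrac13\,2^{B-H}(256\ell^2\beta)^{-n}\qquad\text{for }t_0\le|t|\le2W.$$

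*Proof:* Draw the $1/P_k$ independently and uniformly from $[1/(2P),1/P]$. For $t\ge t_0$, the variable $t/P_k$ is uniform on an interval of length at least $\delta/16$. Its fractional part thus has density at most $16/\delta$, and
$$\mathbb E\frac1{1+\|t\|_k/\sigma_k}\le\frac{32}\delta\int_0^{1/2}\frac{du}{1+Pu/\sigma_k}\le128\ell^2\beta_k2^{-\beta_k}.$$
The $\beta_k$ have mean $\beta$, so $\mathbb E[1/G(t)]\le(128\ell^2\beta)^n2^{-B}$. There are at most $3\cdot2^H$ points $t_0+j\sigma_1$, $j\ge0$, in $[t_0,2W]$. Some choice of periods makes the sum of $1/G$ over them at most $3\cdot2^{H-B}(128\ell^2\beta)^n$. Finally, $G$ is even, and moving $t$ by at most $\sigma_1$ changes $G$ by a factor of at most $2^n$. ∎

The errors $e_k=z_k-\theta$ are independent and centered, with $\mathbb Ee_k^2\le(1+\delta^2)\sigma_k^2$. Thus
$$V:=\sum_kw_k^2\,\mathbb Ee_k^2\le(1+\delta^2)/S_n .$$
If $\Lambda=W/\tau$, then (8) gives $|z_k-c|\le3W\le P/4$. In that case $\hat\theta=\sum w_kz_k$ has MSE $V$, and (7) finishes the proof. Otherwise (8) gives $P\ge K/(\delta\sqrt S)$, which we now assume.

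Let $e=c-\theta$. The triangle inequality and the choice of $c$ give $G(e)\le F(c)F(\theta)\le F(\theta)^2$. By independence,
$$\mathbb EF(\theta)^2\le\big(1+\sqrt{1+\delta^2}\big)^{2n}\le5^n .$$
Hence $\Pr(|e|\ge t_0)\le5^n/\Gamma$. Using $|e|\le2W$, $S_n\le n/\sigma_1^2$, $B\ge4H$ and $\beta\ge\ell\ge\ell_0$, we get
$$S_n\,\mathbb E[e^2;|e|\ge t_0]\le12n\,2^{3H-B}(1280\ell^2\beta)^n\le12n\left(1280\beta^32^{-\beta/4}\right)^n\le\delta^2.\tag{9}$$

Write $\hat\theta-\theta=X+R$, where
$$X=\sum_kw_k\psi_k(e_k),\qquad R=\sum_kw_k\left[e+\psi_k(e_k-e)-\psi_k(e_k)\right].$$
Let $Y=\sum_kw_k|e_k|\mathbf 1\{|e_k|>P/8\}$. Then $\operatorname{Var}Y\le V$, and
$$\mathbb EY\le\frac8P\sum_kw_k\mathbb Ee_k^2\le\frac{16n}{PS_n}\le\frac{32\delta}{\sqrt{S_n}}.$$
Since $|\psi_k(u)|\le|u|$, with $\psi_k(u)=u$ for $|u|\le P/4$, we have $\operatorname{Var}X\le V$ and $|\mathbb EX|\le2\mathbb EY$.

Each bracket in $R$ has absolute value at most $2|e|$, and it vanishes when $|e|,|e_k|\le P/8$. Therefore
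$$|R|\le2|e|\mathbf 1\{|e|\ge t_0\}+2\delta Y .$$
This bound is pointwise, so the dependence of $c$ on the messages does no harm. By (9) and Minkowski's inequality, the root MSE is at most $(1+O(\delta))/\sqrt{S_n}$. Now apply (7). ∎

Could another allocation, quantizer or fusion rule do appreciably better? The next theorem shows that none can, even with shared randomness.

**Theorem 3.** *There is an absolute constant $C$ such that, for every network and every $B\ge1$,*
$$D^*(B)\ge\left(1+C\,\frac{\log_2(2+\ell)}{\ell}\right)^{-1}\Big(\sum_{k=1}^{K^*}\sigma_k^{-2}\Big)^{-1}.$$

*Proof:* Suppose first that $\ell<\ell_0$. Give $\theta$ the density $\pi_{W/2}$ and the $k$th noise the density $\pi_{\sigma_k/2}$. These laws are admissible, and message $k$ has Fisher information at most $4\pi^2/\sigma_k^2$. By (2), at most $\min\{N,B\}\le(2\ell+1)K$ sensors are active for each seed. Since $W^{-2}\le S$, (3) and (5) give $D^*(B)\ge1/(8\pi^2(\ell+1)S)$, which suffices.

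For $\ell\ge\ell_0$ we again bound the Fisher information of the messages, as in [13]. Cai and Wei [14] showed that a scheme without feedback pays for a range of possible Gaussian noise scales. We obtain the exact price from a form of de Bruijn's identity [15].

**Definition 1.** Let $Q$ be a quantizer on $[-W,W]$ and let $Z$ be standard normal. Put
$$q_m(y,T)=\Pr\big(Q(\phi_W(y+TZ))=m\big),\qquad J_Q(y,T)=\sum_m\frac{(\partial_yq_m)^2}{q_m},$$
omitting those $q_m$ that vanish identically. The *efficiency of $Q$ at scale $T$* is
$$\eta_Q(T)=\frac{T^2}{2W}\int_{-W}^WJ_Q(y,T)\,dy .$$

**Lemma 3.** *Every $b$-bit quantizer satisfies $0\le\eta_Q\le1$ and $\int_0^\infty\eta_Q(T)\,dT/T\le b\ln2$.*

*Proof:* Processing cannot increase Fisher information, so $J_Q\le T^{-2}$. Each $q_m$ is smooth and positive, and satisfies $\partial_Tq_m=T\partial_y^2q_m$. By symmetry, $\partial_yq_m=0$ at $y=\pm W$. The mean entropy
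$$h(T)=-\frac1{2W}\int_{-W}^W\sum_mq_m\ln q_m\,dy$$
lies in $[0,b\ln2]$. Integration by parts gives $h'(T)=\eta_Q(T)/T$. ∎

Fix any scheme. We construct noise consisting of rare excursions at a scale that its quantizers serve poorly.

*Step 1: choosing the scale.* Put $s_k=\min\{\sigma_k,\tau/\delta\}$, so that $\sum_{k\le K}s_k^{-2}\le(1+\delta^2)S$. Call sensor $k$ *precise* if $s_k<\delta\tau$. Precise sensors have indices below $K$, and each contributes more than $(\delta\tau)^{-2}$ to $S$. Hence there are at most $\delta^2K$ of them.

Let $\lambda_0=\delta^3\Lambda$, so $\log_2\lambda_0\ge\ell-\frac12-3\log_2\ell>0$. By Lemma 3,
$$\int_1^{\lambda_0}\sum_k\mathbb E_\omega\eta_{Q_k}(\lambda s_k)\,\frac{d\lambda}\lambda\le B\ln2 .$$
Choose $\lambda\in[1,\lambda_0]$ for which the sum is at most $B/\log_2\lambda_0$. Set
$$(T_k,p_k)=\begin{cases}(s_k,\,1)&\text{if $k$ is precise,}\\ (\lambda s_k,\,(1-\delta)/\lambda^2)&\text{otherwise,}\end{cases}\qquad\eta_k=\mathbb E_\omega\eta_{Q_k}(T_k).$$
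By (2),
$$\sum_k\eta_k\le\min\{N,\ \delta^2K+B/\log_2\lambda_0\}\le(1+O(\kappa))K .$$
Since $p_kT_k^2\ge(1-\delta)s_k^2$, inequality (3) yields
$$\sum_k\frac{\eta_k}{p_kT_k^2}\le(1+O(\kappa))S.\tag{10}$$

*Step 2: constructing admissible laws.* For every $k$ we have $T_k\le\lambda_0\tau/\delta\le\delta^2W$. Let $\mu_k(y)=\mathbb E\phi_W(y+T_kZ)$. For $|y|\le(1-\delta)W$,
$$|\mu_k(y)-y|\le T_k,\qquad\mu_k'(y)\ge1-2\Pr(T_k|Z|>\delta W)\ge1-2\delta^2 .$$
Thus each $u$ in $\mathcal I=[-(1-2\delta)W,(1-2\delta)W]$ equals $\mu_k(y)$ for a unique such $y$, which depends smoothly on $u$. Let $\nu_{k,u}$ be the law of $\phi_W(y+T_kZ)$ for this $y$. It is supported on $[-W,W]$, has mean $u$, and has variance at most $T_k^2$.

Put $a=1/(\delta\sqrt S)\le\tau/(\delta\Lambda)$. For a sensor that is not precise,
$$a^2/p_k\le2\delta^4\tau^2\le\delta s_k^2,$$
and hence $a/p_k\le T_k$. For a precise sensor, $a/p_k\le\tau/\delta\le\delta^2W$. In both cases $a/p_k\le\delta W$.

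Draw independently $c$ uniform on $[-(1-3\delta)W,(1-3\delta)W]$, $t$ with density $\pi_a$, and $\xi_k\sim\text{Bernoulli}(p_k)$. Given these, generate the observations independently: $x_k=c$ if $\xi_k=0$, and $x_k\sim\nu_{k,c+t/p_k}$ if $\xi_k=1$. Given only $(c,t)$, they are independent with common mean $\theta=c+t$, and
$$\operatorname{Var}x_k\le p_kT_k^2+(1-p_k)a^2/p_k\le s_k^2\le\sigma_k^2 .$$
We have therefore defined a prior on admissible laws.

*Step 3: bounding the Bayes risk.* For a fixed seed, let $i_k(u)$ be the Fisher information about $u$ in message $k$ under $\nu_{k,u}$. Then $i_k(\mu_k(y))=J_{Q_k}(y,T_k)/\mu_k'(y)^2$, and a change of variables gives
$$\int_{\mathcal I}i_k(u)\,du\le\frac{2W\eta_{Q_k}(T_k)}{(1-2\delta^2)T_k^2}.$$
Reveal $\omega$, $c$ and all $\xi_k$ to the fusion center. They are independent of $t$. Conditionally on them, the messages carry Fisher information $I=\sum_k\xi_kp_k^{-2}i_k(c+t/p_k)$ about $t$. The variable $c+t/p_k$ lies in $\mathcal I$ and has density at most $1/(2(1-3\delta)W)$. By (10),
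$$\mathbb EI\le(1+O(\delta))\sum_k\frac{\eta_k}{p_kT_k^2}\le(1+O(\kappa))S .$$
Apply (5) conditionally to $\hat\theta-c$, and then use Jensen's inequality:
$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{\pi^2\delta^2S+\mathbb EI}\ge\frac1{(1+O(\kappa))S}.$$
The worst-case MSE is at least this Bayes risk. ∎

Since $\ell\ge\frac12$, Theorems 2 and 3 determine $D^*(B)$ within an absolute constant whenever $B\ge4H$. In that range they also give
$$D^*(B)\sum_{k=1}^{K^*}\sigma_k^{-2}\longrightarrow1\qquad\text{as }\min\{K^*,\gamma_{K^*}\}\to\infty,$$
uniformly over network sizes and variance profiles.

## V. COMPARISON RESULTS

The comparisons below follow from the theorems as $H\to\infty$. They are not simulations.

### A. Homogeneous Sensor Networks

Assume the hypotheses of Theorem 1. For every $b\ge1$ we have $g(\sigma^2,b)\ge\sigma^2b(1+4^{H-b})\ge\sigma^2H$, and $b=\lceil H+\log_2H\rceil$ attains this bound asymptotically. The optimized MSE bound of [1], apart from rounding the number of sensors, is therefore $(1+o(1))\sigma^2H/B$. Its ratio to $D^*(B)$ is
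$$(1+o(1))\max\{1,\ 2H/\log_2B\}.$$
For $B\ge W^2/\sigma^2$, the algorithm of [1] is thus asymptotically optimal among all schemes without feedback. For $B=(W^2/\sigma^2)^\rho$ with fixed $0<\rho<1$, it loses a factor $1/\rho$. For $B$ proportional to $H$, the loss grows as $2H/\log_2H$.

### B. Heterogeneous Sensor Networks

Let $\sigma_k^2=\sigma^2k^\rho$ with fixed $0\le\rho<1$, let $N=B$, and let $4H\le B\le2^H$. Then $\gamma_j\ge j$ for all $j\le N$, so $K^*\sim2B/\log_2B$. Theorems 2 and 3 give
$$D^*(B)=(1+o(1))(1-\rho)\,\sigma^2\left(\frac{\log_2B}{2B}\right)^{1-\rho}.$$

## VI. CONCLUSIONS

For bounded observations, independent noises with known variance bounds, and no feedback, the sensor count (1) determines the minimax MSE whenever $B\ge4\log_2(W/\sigma_1)$. It does so within an absolute constant in general, and with the exact leading constant when this count and the mean SNR are large. We have not optimized the absolute constant and do not claim that it is below 2.2872. For dense homogeneous networks with shared randomness, the asymptotic formula extends to every fixed multiple of $\log_2(W/\sigma)$ greater than one. For general networks, our bounds leave open the budgets between $\log_2(W/\sigma_1)$ and $4\log_2(W/\sigma_1)$. The computational cost of choosing the periods and searching for the center also remains to be studied.
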